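# A Necessary and Sufficient Condition on the Operator for Solving the Split Common Fixed Point Problem by Iteration in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $A$ be a bounded linear operator from a separable Banach space $E$ into a smooth, strictly convex and reflexive Banach space $V$. We seek $x\in E$ such that $Ax$ is a common fixed point of generalized demimetric mappings which have known constants and satisfy the usual demiclosedness condition. We prove that some iterative method solves all consistent problems of this kind if and only if the closure of the image of the unit ball of $E$ lies in the range of $A$. Under this condition, a method which carries only one vector from step to step converges strongly. If $V$ is uniformly convex and the constants are bounded, so does the hybrid method, after a renorming of $E/\ker A$. If the condition fails, every method fails to converge weakly to a solution for the metric projection onto some compact convex set which meets the range in exactly one point. The condition holds for weak\*-to-weak continuous operators on $\ell^1$ and fails for every injective operator on $L^1[0,1]$, $C[0,1]$ or $c_0$.

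*Keywords:* Split common fixed point problem, generalized demimetric mapping, hybrid method, metric projection, operator range, Borel set.

*2020 Mathematics Subject Classification:* 47J25, 47H09, 46B10, 54H05.

## 1. Introduction

Let $V$ be a smooth Banach space with duality mapping $J$ and let $\theta\neq0$. Following Kawasaki and Takahashi [12], we call $T\colon V\to V$ *$\theta$-generalized demimetric* when its fixed point set $F(T)$ is nonempty and

$$\theta\langle v-q,J(v-Tv)\rangle\ge\|v-Tv\|^2,\quad\forall v\in V,\ q\in F(T).\tag{1}$$

Metric projections belong to this class. So do metric resolvents and, in Hilbert spaces, nonexpansive mappings and strict pseudo-contractions, provided that they have fixed points; see [24]. A sequence $\{T_n\}$ with a common fixed point satisfies *condition* (I) [1] when the weak cluster points of every bounded sequence $\{v_n\}$ with $\|v_n-T_nv_n\|\to0$ are common fixed points.

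The split common fixed point problem [5, 15], which grew out of the split feasibility problem [4], couples fixed point problems in two spaces through a linear operator. Takahashi, Wen and Yao solved it by the hybrid method [10, 17, 22] in the following setting.

**Theorem 1.1.** ([24, Theorem 3.3]) *Let $A\ne0$ be a bounded linear operator between uniformly convex and smooth Banach spaces $E$ and $V$. Suppose that $S_n\colon E\to E$ is $\theta_n$-generalized demimetric, that $T_n\colon V\to V$ is $\tau_n$-generalized demimetric, that both sequences satisfy condition* (I)*, and that $\mathbf G=\bigcap_nF(S_n)\cap A^{-1}(\bigcap_nF(T_n))\neq\emptyset$. Starting from $x_1\in E$, put*

$$\begin{cases}z_n=x_n-r_nh_nJ_E^{-1}A^*J_V(Ax_n-T_nAx_n),\\ y_n=(1-k_n)z_n+k_nS_nz_n,\\ C_n=\{z:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\ D_n=\{z:\theta_nk_n\langle z_n-z,J_E(z_n-y_n)\rangle\ge\|z_n-y_n\|^2\},\\ Q_n=\{z:\langle x_n-z,J_E(x_1-x_n)\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_1.\end{cases}$$

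*Assume that $|h_n|$, $|k_n|$ and $r_n$ have positive lower bounds, that $\{\theta_nk_n\}$ is positive and bounded, and that $0<r_n\tau_nh_n\|A\|^2\le1$. Then $x_n\to P_{\mathbf G}x_1$.*

Other schemes rest on similar uniform assumptions on $E$; see, for instance, [16, 21]. The shrinking projection method can dispense with uniform convexity [14], but it retains all earlier constraints and is still set in reflexive spaces. These results give sufficient conditions for particular schemes. They do not tell us which assumptions the problem itself requires, and they leave out $\ell^1$, $L^1$ and $C[0,1]$, where many inverse problems are posed.

In this paper we determine, for separable $E$, the operators $A$ for which any convergent method exists. We write the problem as

$$\text{find }x\in E\text{ such that }Ax\in\bigcap_{n=1}^\infty F(T_n).\tag{2}$$

This form needs no geometry of $E$. It contains the problem of Theorem 1.1, through the operator $x\mapsto(x,Ax)$; see Theorem 4.1. An *iterative method* is any rule which builds each iterate from finitely many exact values of the mappings. It may depend on $A$ and on the constants in (1), and it need not be continuous or measurable (Definition 2.1). Let $B_E$ be the closed unit ball of $E$.

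**Theorem 1.2.** *Let $E$ be a separable Banach space, let $V$ be a smooth, strictly convex and reflexive Banach space and let $A\colon E\to V$ be a bounded linear operator. The following are equivalent.*

(a) *$A$ satisfies the range condition*
$$\overline{A(B_E)}\subset A(E).\tag{R}$$

(b) *Some iterative method converges strongly to a solution of* (2) *for every sequence of generalized demimetric mappings which satisfies condition* (I) *and for which* (2) *has a solution.*

(c) *Some iterative method gives $Ax_n\rightharpoonup p$ whenever all $T_n$ equal the metric projection onto a compact convex set $Q$ with $Q\cap A(E)=\{p\}$.*

When $V$ is uniformly convex and the constants are bounded, the method in (b) can be taken to be the hybrid method for an equivalent norm on $E/\ker A$ (Theorem 3.1). In this sense the hybrid method is universal: if any method works for $A$, then it does. For general $V$ we give a method which stores one vector and uses no uniform convexity (Theorem 3.2). When (R) fails, neither successive limits nor measurable randomization helps, even with complete knowledge of $Q$ (Theorem 3.4 and Remark 3.5).

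The closest earlier result known to us concerns the equation $Ax=b$. For separable $E$ and injective $A$, Vinokurov, Petunin and Plichko [25] showed that $A^{-1}$ is regularizable exactly when $A^*(V^*)$ is norming, that is, when $A^{-1}(\overline{A(B_E)})$ is bounded. Convex constraints require more. The operator $x\mapsto(2^{-j}x_j)$ from $c_0$ into $\ell^2$ meets their criterion and violates (R).

For injective operators, (R) says that $A$ is a semi-embedding after renorming, a notion studied by Bourgain and Rosenthal [3]. Our coding of trees by compact sets follows the classical idea of Hurewicz [13]. Analytic sets were brought into the convex geometry of nonreflexive spaces by Kaufman [11]. Neumann [19] studied computability obstructions for fixed points in uniformly convex spaces, whereas the obstruction here concerns convergence itself.

## 2. Preliminaries

All spaces are real. From now on, $V$ is smooth, strictly convex and reflexive, $E$ is a Banach space, and $A\colon E\to V$ is bounded and linear. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

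The metric projection onto a nonempty closed convex set $Q\subset V$ is characterized as follows [23]: for $z\in Q$,

$$z=P_Qv\iff\langle z-q,J(v-z)\rangle\ge0,\quad\forall q\in Q.\tag{3}$$

Hence $P_Q$ is $1$-generalized demimetric. The constant sequence $\{P_Q\}$ satisfies condition (I), because $Q$ is weakly closed.

If $T$ is generalized demimetric, then $F(T)$ is closed and convex [12]. Indeed, it is the set of all $q$ which satisfy the inequality in (1) for every $v$, as one sees by taking $v=q$.

The next definition is the usual oracle model; cf. [18].

**Definition 2.1.** An *iterative method* assigns to every finite list of answers $(w_1,\dots,w_n)\in V^n$, $n\ge0$, an iterate $x_n\in E$ and a question $(k,v)\in\mathbb N\times V$. When the method is applied to $\{T_k\}$, the next answer is $w_{n+1}=T_kv$. The assignment may depend on $E$, $V$, $A$ and the constants of the $T_k$ in (1).

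A scheme which makes finitely many evaluations per step is of this kind, since it may repeat its latest iterate until the step is complete.

We put $Z=A(E)$ and $\|v\|_Z=\inf\{\|x\|:Ax=v\}$. Then $Z$ is a Banach space isometric to $E/\ker A$, and its inclusion in $V$ is continuous. By the Bartle–Graves theorem [2], a bounded linear surjection between Banach spaces has a continuous right inverse. We fix such a mapping

$$\sigma\colon(Z,\|\cdot\|_Z)\to E,\qquad A\sigma(v)=v.\tag{4}$$

If $A$ is injective, then $\sigma=A^{-1}$.

**Definition 2.2.** A norm $|\cdot|$ on $Z$ is *admissible* if

- (A1) it is strictly convex and equivalent to $\|\cdot\|_Z$;
- (A2) its closed unit ball is closed in $V$;
- (A3) $|v_n-v|\to0$ whenever $v_n,v\in Z$, $v_n\rightharpoonup v$ in $V$ and $|v_n|\to|v|$.

The balls of an admissible norm are weakly compact in $V$. Thus, if a closed convex set $C\subset V$ meets $Z$, then $C\cap Z$ has exactly one point of least norm $|\cdot|$.

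The following lemma adapts the renorming of Davis and Johnson [6].

**Lemma 2.3.** *If $E$ is separable and* (R) *holds, then $Z$ has an admissible norm of the form*

$$|v|^2=\|v\|^2+N(v)^2,\tag{5}$$

*where $N$ is a norm on $Z$.*

**Proof.** Let $L=\overline{A(B_E)}$ and let $\rho$ be its gauge. By (R), $Z=\bigcup_kkL$. Since $L$ is closed and bounded in $V$, the space $(Z,\rho)$ is complete. As $\rho\le\|\cdot\|_Z$, the open mapping theorem shows that these two norms are equivalent.

Choose finite-dimensional subspaces $\{0\}=Y_0\subset Y_1\subset\cdots$ whose union is dense in $Z$. Put

$$\rho_k(v)=\min_{u\in Y_k}\rho(v-u),\qquad N(v)^2=\sum_{k=0}^\infty2^{-k}\rho_k(v)^2.$$

We have $\rho\le N\le\sqrt2\rho$, and $\|\cdot\|^2$ is strictly convex. Hence the norm (5) satisfies (A1).

Extend $\rho_k$ by $+\infty$ outside $Z$. Its sublevel sets $rL+Y_k$ are closed and convex in $V$. Therefore each $\rho_k$ is weakly lower semicontinuous on $V$. So is $|\cdot|$, which gives (A2).

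Suppose that $v_n\rightharpoonup v$ and $|v_n|\to|v|$. Fix $k$. Both $2^{-k}\rho_k^2$ and the sum of the remaining terms of $|\cdot|^2$ are weakly lower semicontinuous. It follows that $\rho_k(v_n)\to\rho_k(v)$. Given $\varepsilon>0$, take $k$ with $\rho_k(v)<\varepsilon$. Then all but finitely many $v_n$ lie within $\rho$-distance $\varepsilon$ of a bounded subset of $Y_k$. Thus $\{v_n\}$ is relatively compact in $Z$. Its only possible cluster point is $v$, and (A3) follows. □

**Lemma 2.4.** *Let $|\cdot|$ be admissible. Let $\{T_n\}$ be a sequence of generalized demimetric mappings satisfying condition* (I)*, suppose that* (2) *has a solution, and let $z_0$ be the point of least norm in $Z\cap\bigcap_nF(T_n)$. If $\{v_n\}$ is bounded in $Z$ and $\|v_n-T_nv_n\|\to0$, then $\liminf_n|v_n|\ge|z_0|$. If also $\limsup_n|v_n|\le|z_0|$, then $|v_n-z_0|\to0$.*

**Proof.** Every subsequence has a further subsequence $\{v_{n_i}\}$ which converges weakly in $V$ to some $w\in Z$, with $|w|\le\liminf_i|v_{n_i}|$. By condition (I), $w$ is a common fixed point, so $|w|\ge|z_0|$. This proves the first assertion. Under the additional assumption, $|v_{n_i}|\to|z_0|=|w|$. Then $w=z_0$ by uniqueness, and (A3) applies. □

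The last two lemmas serve the necessity of (R). Statements like the first are familiar in the theory of operator ranges; cf. [8].

**Lemma 2.5.** *Let $A_0\colon E_0\to V_0$ be a bounded linear operator between Banach spaces. Suppose that $V_0$ is separable and that $A_0(E_0)$ is dense and different from $V_0$. Let $W$ be the linear span of $L_0=\overline{A_0(B_{E_0})}$. Then there is a sequence $e_m\to0$ with dense linear span in $V_0$ such that the compact convex set*

$$K=\Big\{\sum_mc_me_m:\sum_m|c_m|\le1\Big\}$$

*satisfies $K\cap W=\{0\}$.*

**Proof.** We first show that $W+Y\ne V_0$ for every finite-dimensional subspace $Y\subset V_0$. Otherwise Baire's theorem makes the closed, convex and symmetric set $L_0+B_Y$ a neighborhood of $0$. By the usual step in the proof of the open mapping theorem, $(x,u)\mapsto A_0x+u$ then maps $E_0\times Y$ onto $V_0$. An operator range of finite codimension is closed, so this contradicts the assumption.

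Proper subspaces have dense complements. We can therefore choose inductively a dense sequence $\{b_m\}$ in $V_0$ which is linearly independent modulo $W$. We define $e_m$ inductively as a positive multiple of $b_m$. Once $e_1,\dots,e_k$ are known, compactness gives

$$\delta_k:=\min\Big\{\operatorname{dist}\Big(\sum_{m\le k}c_me_m,\,kL_0\Big):\frac12\le\sum_{m\le k}|c_m|\le1\Big\}>0.$$

We require that $\|e_m\|\le1/m$, and that $\|e_m\|\le\delta_k/2$ for all $k<m$.

Let $\sum_m|c_m|=1$. For all large $k$, the $k$-th partial sum of $\sum_mc_me_m$ has distance at least $\delta_k$ from $kL_0$, while the remainder has norm at most $\delta_k/2$. So the sum lies outside the increasing union $\bigcup_kkL_0=W$. The assertion follows by homogeneity. □

Let $\Sigma$ be the set of finite sequences $s=(s_1,\dots,s_k)$ with $k\ge1$, $s_1\in\{1,-1\}$ and $s_2,\dots,s_k\in\mathbb N$. We write $l(s)=k$ and $s|i=(s_1,\dots,s_i)$. The *children* of $s$ are its extensions by one term.

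A *tree* is a set $\Gamma\subset\Sigma$ which contains $(1)$, $(-1)$ and all initial segments of its elements. A *branch* of $\Gamma$ is an infinite sequence $\beta$ with $\beta|i\in\Gamma$ for all $i$. The trees form a compact metrizable subspace $\mathcal T$ of $\{0,1\}^\Sigma$. For $i=\pm1$, let $\mathcal U_i$ be the set of trees which have exactly one branch, that branch beginning with $i$. The following fact is classical, and we include its short proof.

**Lemma 2.6.** *No Borel subset of $\mathcal T$ contains $\mathcal U_1$ and is disjoint from $\mathcal U_{-1}$.*

**Proof.** Suppose that $D$ is such a set. Let $B_1\subset\{0,1\}^{\mathbb N}$ be any Borel set and let $B_{-1}$ be its complement. Every Borel subset of a Polish space is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ [13, Theorem 13.7]. Taking graphs, we obtain closed sets $H_i\subset\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$ which project injectively onto $B_i$.

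For $\xi\in\{0,1\}^{\mathbb N}$, let $\Gamma(\xi)$ consist of $(1)$, $(-1)$ and all sequences $(i,\gamma|k)$ such that $(\xi',\gamma)\in H_i$ for some $\xi'$ with $\xi'|k=\xi|k$. This is a tree, and it depends continuously on $\xi$. Since $H_i$ is closed, $(i,\gamma)$ is a branch exactly when $(\xi,\gamma)\in H_i$. Hence $\Gamma(\xi)\in\mathcal U_i$ for $\xi\in B_i$.

Thus every Borel set $B_1$ is a continuous preimage of the single Borel set $D$. This is impossible, because $\{0,1\}^{\mathbb N}$ has Borel subsets of arbitrarily high countable class [13, Theorem 22.4]. □

## 3. Main results

We first prove two strong convergence theorems. In both, $|\cdot|$ is an admissible norm on $Z$, $\{T_n\}$ is a sequence of $\theta_n$-generalized demimetric mappings of $V$ satisfying condition (I), and (2) has a solution. As in Lemma 2.4, $z_0$ is the point of least norm in $Z\cap\bigcap_nF(T_n)$.

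**Theorem 3.1.** *Suppose in addition that $V$ is uniformly convex, that $\sup_n|\theta_n|<\infty$ and that $|\cdot|$ has the form* (5)*. Put $v_1=0\in Z$, $g_1=0\in V^*$ and*

$$\begin{cases}w_n=\theta_nJ(v_n-T_nv_n),\\ C_n=\{z\in Z:\langle v_n-z,w_n\rangle\ge\|v_n-T_nv_n\|^2\},\\ D_n=\{z\in Z:\langle z-v_n,g_n\rangle\ge0\},\\ v_{n+1}=\operatorname{argmin}\{\tfrac12|z|^2:z\in C_n\cap D_n\},\\ g_{n+1}=\lambda_ng_n-\mu_nw_n,\end{cases}$$

*where $\lambda_n,\mu_n\ge0$ are Lagrange multipliers for the constraints $D_n$ and $C_n$, respectively. Then $|v_n-z_0|\to0$. Consequently, $x_n=\sigma(v_n)$ converges strongly in $E$ to a solution of* (2).

If $|\cdot|$ is smooth, then $D_n$ is the half-space $Q_n$ of Theorem 1.1 for the space $Z$ and the starting point $0$. The multipliers allow us to do without smoothness.

**Proof.** Suppose that $C_n\cap D_n\neq\emptyset$. Then $v_{n+1}$ exists. So do the multipliers, because the objective is convex and continuous on $Z$ and both constraints are affine and continuous. This means that $g_{n+1}$, restricted to $Z$, is a subgradient of $\frac12|\cdot|^2$ at $v_{n+1}$, and that a multiplier vanishes unless its constraint is active.

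The first property shows that $v_{n+1}$ is the point of least norm in $D_{n+1}$. The second gives, for $z\in C_n\cap D_n$,

$$\langle z-v_{n+1},g_{n+1}\rangle=\lambda_n\langle z-v_{n+1},g_n\rangle-\mu_n\langle z-v_{n+1},w_n\rangle\ge0.$$

Thus $C_n\cap D_n\subset D_{n+1}$. Now $D_1=Z$, and $z_0\in C_n$ by (1). By induction the sequence is well defined, $z_0\in C_n\cap D_n$, and

$$|v_n|\le|v_{n+1}|\le|z_0|.\tag{6}$$

The midpoint $m_n=(v_n+v_{n+1})/2$ belongs to $D_n$, so $|m_n|\ge|v_n|$. From (5), the convexity of $N^2$ and (6), we get

$$0\le\frac{\|v_n\|^2+\|v_{n+1}\|^2}2-\|m_n\|^2\le\frac{|v_n|^2+|v_{n+1}|^2}2-|m_n|^2\le\frac{|v_{n+1}|^2-|v_n|^2}2\to0.$$

Since $V$ is uniformly convex and $\{v_n\}$ is bounded, $\|v_n-v_{n+1}\|\to0$. As $v_{n+1}\in C_n$, it follows that

$$\|v_n-T_nv_n\|\le|\theta_n|\,\|v_n-v_{n+1}\|\to0.$$

Lemma 2.4 and (6) give $|v_n-z_0|\to0$. The last assertion follows from (4). □

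Next we remove uniform convexity altogether. For $g\in V^*$ put $|g|_*=\max\{\langle z,g\rangle:z\in Z,\ |z|\le1\}$. This is a continuous seminorm on $V^*$. By (A1) and (A2), there is exactly one point $Mg\in Z$ with

$$\langle Mg,g\rangle=|Mg|^2=|g|_*^2.$$

The mapping $M\colon V^*\to Z$ is continuous. Indeed, let $g_j\to g$. Then $|Mg_j|\to|g|_*$. Every weak cluster point $z$ of $\{Mg_j\}$ in $V$ satisfies $|z|\le|g|_*$ and $\langle z,g\rangle=|g|_*^2$, so $z=Mg$. Now (A3) gives $|Mg_j-Mg|\to0$.

From $\langle Mg,h\rangle\le|g|_*|h|_*$ we also obtain

$$\tfrac12|g|_*^2-\tfrac12|h|_*^2\le\langle Mg,g-h\rangle,\quad\forall g,h\in V^*.\tag{7}$$

The following scheme combines dual steps as in [21] with backtracking and Halpern's anchoring [9]. The anchoring is applied only after the residual has become small.

**Theorem 3.2.** *Put $g_0=0\in V^*$. For $n\in\mathbb N$, start from $h=(1-\frac1n)g_{n-1}$ and proceed as follows.*

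(i) *Put $v=Mh$, $r=\|v-T_nv\|$ and $w=\theta_nJ(v-T_nv)$.*

(ii) *If $r\le1/n$, put $g_n=h$ and $v_n=v$, and pass to $n+1$.*

(iii) *Otherwise take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $\langle v-M(h-tw),w\rangle\le r^2/2$, replace $h$ by $h-tw$, and return to* (i).

*Then, for each $n$, step* (iii) *is performed only finitely many times, and $|v_n-z_0|\to0$. Consequently, $x_n=\sigma(v_n)$ converges strongly in $E$ to a solution of* (2).

**Proof.** The number $t$ exists because $M$ is continuous and $r>0$. Define

$$\varphi(h)=\tfrac12|z_0|^2-\langle z_0,h\rangle+\tfrac12|h|_*^2\ \ge\ \tfrac12\big(|z_0|-|h|_*\big)^2.\tag{8}$$

For $h'=h-tw$ as in (iii), we have from (7) and (1) that

$$\varphi(h')-\varphi(h)\le-t\langle Mh'-z_0,w\rangle=-t\langle v-z_0,w\rangle+t\langle v-Mh',w\rangle\le-\tfrac12tr^2.\tag{9}$$

Suppose that, for some $n$, step (iii) is repeated forever, with data $h_j,r_j,w_j,t_j$. Then $r_j>1/n$ for all $j$, and $\sum_jt_jr_j^2<\infty$ by (9). Hence $t_j\to0$ and

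$$\sum_j\|t_jw_j\|=|\theta_n|\sum_jt_jr_j\le n|\theta_n|\sum_jt_jr_j^2<\infty.$$

So $h_j$ and $h_j-2t_jw_j$ converge in $V^*$ to the same limit. For large $j$ the trial value $2t_j$ was rejected, which implies

$$\tfrac12r_j^2<|\theta_n|\,r_j\,\|Mh_j-M(h_j-2t_jw_j)\|.$$

By the continuity of $M$ we get $r_j\to0$, a contradiction. Thus all $g_n$ and $v_n$ are defined.

Put $v_0=0$ and $b_n=\frac12\big(|z_0|^2-(1-\frac1n)|v_{n-1}|^2\big)$. By (9) and a direct expansion,

$$n\varphi(g_n)\le n\varphi\big((1-\tfrac1n)g_{n-1}\big)=(n-1)\varphi(g_{n-1})+b_n.$$

Therefore

$$\varphi(g_n)\le\frac{b_1+\dots+b_n}n.\tag{10}$$

In particular $\varphi(g_n)\le\frac12|z_0|^2$, and (8) gives $|v_n|\le2|z_0|$.

Since $\|v_n-T_nv_n\|\le1/n$, the first part of Lemma 2.4 yields $\limsup_nb_n\le0$. Then $\varphi(g_n)\to0$ by (10), and $|v_n|\to|z_0|$ by (8). The second part of Lemma 2.4 and (4) finish the proof. □

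We turn to the necessity of (R), for which $E$ need not be separable. Let $\mathcal K$ be the space of nonempty compact convex subsets of $V$, with the Hausdorff metric.

The next lemma associates with each tree a convex set which can meet $A(E)$ only if the tree has a branch. These sets are also so close to being polytopes that a projection reveals only one of countably many alternatives. This second property lets us treat methods with no measurability assumption.

**Lemma 3.3.** *Suppose that* (R) *fails. Then there are $y\in V$, $f_0\in V^*$ and a Borel mapping $\Gamma\mapsto Q_\Gamma$ of $\mathcal T$ into $\mathcal K$ with the following properties.*

(a) *If $\Gamma\in\mathcal U_i$, $i=\pm1$, then $Q_\Gamma\cap A(E)$ consists of one point $p$, and $i\langle p-y,f_0\rangle\ge1$.*

(b) *For every $v\in V$, the mapping $\Gamma\mapsto P_{Q_\Gamma}v$ is Borel and takes only countably many values.*

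**Proof.** *Step 1: construction.* Choose $y\notin A(E)$ and a sequence in $B_E$ whose image under $A$ converges to $y$. Let $V_0$ be the closed linear span of this image, and put $E_0=A^{-1}(V_0)$. Then $A(E_0)=A(E)\cap V_0$ is dense in the separable space $V_0$ and does not contain $y$. Apply Lemma 2.5 to the restriction of $A$ to $E_0$, obtaining $W$, $\{e_m\}$ and $K$. Note that $y\in W$ and $A(E_0)\subset W$.

Take $a\in A(E_0)$ and $f_0\in V^*$ with $\|f_0\|=1$ and $\langle a,f_0\rangle=2$. Fix a bijection $\nu\colon\Sigma\to\mathbb N$ with $\nu((1))=1$, and put $\eta_s=1/\nu(s)$. For each $s\in\Sigma$ choose $u_s\in B_{E_0}$ such that $d_s=Au_s-y$ satisfies

$$\|d_s\|\le\eta_{s|i}^2,\qquad1\le i\le l(s).\tag{11}$$

For $s\in\Sigma$, and also for a branch $s$ of $\Sigma$ with $l(s)=\infty$, define

$$p_s=y+s_1a+\sum_{i=1}^{l(s)}2^{-i}d_{s|i}.$$

It follows from (11) that

$$\|p_s-p_{s|k}\|\le\min\{\eta_{s|k}^2,\ \eta_{s|(k+1)}^2\},\qquad1\le k<l(s).\tag{12}$$

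Let $Q_\Gamma$ be the closed convex hull of the points

$$p_s+\epsilon\eta_se_m,\qquad s\in\Gamma,\ m\in\mathbb N,\ \epsilon=\pm1.$$

We call these points *vertices*, and $(s,m,\epsilon)$ their *indices*.

*Step 2: every sequence of vertices with distinct indices has a subsequence converging to $p_t$, where $t$ is an element or a branch of $\Gamma$.*

Let the indices be $(s^j,m_j,\epsilon_j)$. If some $s$ occurs infinitely often, then $m_j\to\infty$ along those terms, and the limit is $p_s$.

Otherwise we may assume that the $s^j$ are distinct. Then $\eta_{s^j}\to0$, and it suffices to consider $p_{s^j}$. Call $t\in\Sigma$ *rich* if it is an initial segment of infinitely many $s^j$. Rich elements belong to $\Gamma$, and one of $(1)$, $(-1)$ is rich.

If every rich element has a rich child, there is a branch $\beta$ all of whose initial segments are rich. Along a subsequence, $s^{j_k}$ extends $\beta|k$. By (12), $\|p_{s^{j_k}}-p_\beta\|\le2\eta_{\beta|k}^2\to0$.

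If some rich $t$ has no rich child, then along a subsequence the $s^j$ pass through distinct children $t^j$ of $t$. By (12), $\|p_{s^j}-p_t\|\le\eta_{t^j}^2\to0$. This proves the claim.

In particular, the vertices form a relatively compact set, so $Q_\Gamma\in\mathcal K$. Let $Q_\Gamma^n$ be the convex hull of the vertices with $\nu(s)\le n$ and $m\le n$. This set depends on finitely many coordinates of $\Gamma$, and $Q_\Gamma^n\to Q_\Gamma$ in $\mathcal K$. Hence $\Gamma\mapsto Q_\Gamma$ is Borel. So is $\Gamma\mapsto P_{Q_\Gamma}v$, because $Q\mapsto P_Qv$ is continuous on $\mathcal K$, by compactness and the uniqueness of nearest points.

*Step 3: proof of* (a). Let $\Delta_\Gamma$ be the set of all $\mu\in[0,1]^\Sigma$ which vanish outside $\Gamma$ and satisfy

$$\mu_{(1)}+\mu_{(-1)}=1,\qquad\sum_{t\text{ a child of }s}\mu_t\le\mu_s,\quad\forall s\in\Sigma.\tag{13}$$

This set is convex, and it is compact in the product topology. Since $\sum_s\|d_s\|\le\sum_s\eta_s^2<\infty$, the affine mapping

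$$\Psi(\mu)=y+(\mu_{(1)}-\mu_{(-1)})a+\sum_{s\in\Sigma}2^{-l(s)}\mu_sd_s$$

is continuous on it. For $s\in\Gamma$, the point $p_s$ is the image under $\Psi$ of the indicator function of the initial segments of $s$. The compact convex set $\Psi(\Delta_\Gamma)+K$ therefore contains all vertices, and hence contains $Q_\Gamma$.

For $\mu\in\Delta_\Gamma$ put $\pi_k=\sum_{l(s)=k}\mu_s$. By (13), $1=\pi_1\ge\pi_2\ge\cdots$. Substituting $d_s=Au_s-y$, we obtain

$$\Psi(\mu)=(\mu_{(1)}-\mu_{(-1)})a+A\Big(\sum_s2^{-l(s)}\mu_su_s\Big)+\Big(1-\sum_{k=1}^\infty2^{-k}\pi_k\Big)y.\tag{14}$$

In particular $\Psi(\mu)\in W$.

Let $z\in Q_\Gamma\cap A(E)$, and write $z=\Psi(\mu)+e$ with $\mu\in\Delta_\Gamma$ and $e\in K$. Since $z\in A(E)\cap V_0\subset W$, we have $e\in K\cap W=\{0\}$. Since $y\notin A(E)$, the coefficient of $y$ in (14) must vanish. Thus $\pi_k=1$ for all $k$, and all inequalities in (13) are equalities. Every $s$ with $\mu_s>0$ then has a child with the same property, and so lies on a branch of $\Gamma$.

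Now suppose that $\beta$ is the only branch of $\Gamma$. Then $\mu$ is the indicator function of its initial segments, and $z=p_\beta$. Conversely, $p_\beta=\lim_kp_{\beta|k}$ belongs to $Q_\Gamma$, and

$$p_\beta=\beta_1a+A\Big(\sum_{i=1}^\infty2^{-i}u_{\beta|i}\Big)\in A(E).$$

Finally, $\|p_\beta-y-\beta_1a\|\le1$, so $\beta_1\langle p_\beta-y,f_0\rangle\ge1$.

*Step 4: proof of* (b). Fix $v\in V$. Put $z=P_{Q_\Gamma}v$ and $f=J(v-z)$. If $f$ vanishes on $V_0$, then $z=P_{V_0}v$ by (3), and this point does not depend on $\Gamma$.

Otherwise $\kappa=\sup_m|\langle e_m,f\rangle|>0$. By (3), $\alpha=\langle z,f\rangle$ is the maximum of $f$ on $Q_\Gamma$. For $t\in\Gamma$ we have

$$\langle p_t,f\rangle\le\alpha-\kappa\eta_t<\alpha.$$

For a branch $\beta$ of $\Gamma$ and large $k$, (12) gives

$$\langle p_\beta,f\rangle\le\alpha-\kappa\eta_{\beta|k}+\|f\|\eta_{\beta|k}^2<\alpha.$$

By Step 2, the values of $f$ cannot tend to $\alpha$ along vertices with distinct indices. Hence the set $X$ of vertices at which $f=\alpha$ is finite and nonempty, and there is $\gamma>0$ such that $f\le\alpha-\gamma$ at all other vertices.

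The set $Q_\Gamma$ is thus the convex hull of $X$ and of a compact convex set on which $f\le\alpha-\gamma$. It follows that $z\in\operatorname{conv}X$, and so $z=P_{\operatorname{conv}X}v$. The vertices for all trees are drawn from one countable set, so there are only countably many possible sets $X$. □

**Theorem 3.4.** *Suppose that* (R) *fails. Let $\mathcal K_1$ be the family of all $Q\in\mathcal K$ which meet $A(E)$ in exactly one point, denoted by $p(Q)$.*

(a) *For every iterative method there is $Q\in\mathcal K_1$ such that, for $T_n\equiv P_Q$, the sequence $\{Ax_n\}$ does not converge weakly to $p(Q)$. In particular, $\{x_n\}$ does not converge weakly to a solution.*

(b) *Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, and let $R\colon\mathcal K\times\Omega\to E$ be measurable for the product $\sigma$-algebra, where $\mathcal K$ and $E$ carry their Borel $\sigma$-algebras. Then there is $Q\in\mathcal K_1$ such that*
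$$\mathbb P\{\omega:AR(Q,\omega)\in Q\}=0.$$

**Proof.** Take $y$, $f_0$ and $Q_\Gamma$ from Lemma 3.3.

(a) Apply the method to $P_{Q_\Gamma}$ for every $\Gamma\in\mathcal T$. We claim that, for each $n$, there is a countable Borel partition of $\mathcal T$ on whose pieces the first $n$ answers are constant. This is trivial for $n=0$. Given such a partition for $n$, the next question is constant on each piece. Lemma 3.3(b) divides that piece into countably many Borel sets on which the next answer is constant. This proves the claim.

Consequently, each iterate $x_n(\Gamma)$ is a Borel function of $\Gamma$, and

$$D=\Big\{\Gamma:\limsup_{n\to\infty}\langle Ax_n(\Gamma)-y,f_0\rangle>0\Big\}$$

is a Borel set. If $Ax_n\rightharpoonup p(Q)$ for all $Q\in\mathcal K_1$, then Lemma 3.3(a) gives $\mathcal U_1\subset D$ and $\mathcal U_{-1}\cap D=\emptyset$. This contradicts Lemma 2.6.

(b) The mapping $z(\Gamma,\omega)=AR(Q_\Gamma,\omega)$ is jointly measurable. So is

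$$\operatorname{dist}(z(\Gamma,\omega),Q_\Gamma)=\lim_{n\to\infty}\operatorname{dist}(z(\Gamma,\omega),Q_\Gamma^n),$$

where $Q_\Gamma^n$ is as in Step 2 above. By Fubini's theorem,

$$D=\Big\{\Gamma:\mathbb P\{\omega:z(\Gamma,\omega)\in Q_\Gamma,\ \langle z(\Gamma,\omega)-y,f_0\rangle>0\}>0\Big\}$$

is Borel. Since $z(\Gamma,\omega)\in A(E)$, Lemma 3.3(a) shows that $D$ is disjoint from $\mathcal U_{-1}$. If the assertion were false, the same lemma would give $\mathcal U_1\subset D$. Again this contradicts Lemma 2.6. □

**Remark 3.5.** Part (a) extends to any finite number of successive limits. Suppose that each $x_{n_1,\dots,n_k}$ is an iterate of some method, or is a Borel function of $Q$. Then the iterated weak limit of $Ax_{n_1,\dots,n_k}$ cannot equal $p(Q)$ for all $Q\in\mathcal K_1$. To see this, use $k$ successive upper limits in the definition of $D$.

**Proof of Theorem 1.2.** Lemma 2.3 and Theorem 3.2 show that (a) implies (b). Since $P_Q$ is $1$-generalized demimetric and $\{P_Q\}$ satisfies condition (I), (b) implies (c). By Theorem 3.4(a), (c) implies (a). □

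## 4. Applications

We begin with the problem of Theorem 1.1. It can be solved without uniform convexity of either space and without projections onto intersections of half-spaces. Recall that $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The boundedness of $\{\theta_n\}$ and $\{\tau_n\}$ assumed below also follows from the hypotheses of Theorem 1.1.

**Theorem 4.1.** *Let $E$ and $V$ be smooth, strictly convex and reflexive, and let $E$ have the Kadec–Klee property. Let $\{S_n\}$, $\{T_n\}$ and $\mathbf G\neq\emptyset$ be as in Theorem 1.1, with $\{\theta_n\}$ and $\{\tau_n\}$ bounded. Put $x_0=0$. For $n\in\mathbb N$, start from $x=(1-\frac1n)x_{n-1}$ and compute*

$$a=\frac{x-S_nx}{\theta_n},\qquad b=\frac{Ax-T_nAx}{\tau_n},\qquad r=\big(\|a\|^2+\|b\|^2\big)^{1/2},\qquad w=J_Ea+A^*J_Vb.$$

*If $r\le1/n$, put $x_n=x$. Otherwise replace $x$ by $x(t)=J_E^{-1}(J_Ex-tw)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with $\langle x-x(t),w\rangle\le r^2/2$, and repeat the computation. Then every $x_n$ is reached after finitely many repetitions, and $x_n\to P_{\mathbf G}0$.*

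**Proof.** With the norm $(\|x\|^2+\|v\|^2)^{1/2}$, the space $E\times V$ is smooth, strictly convex and reflexive, and its duality mapping is $(J_E,J_V)$. Define

$$U_n(x,v)=\big(x-\theta_n^{-1}(x-S_nx),\ v-\tau_n^{-1}(v-T_nv)\big).$$

Then $F(U_n)=F(S_n)\times F(T_n)$. Divide the inequalities (1) for $S_n$ and $T_n$ by $\theta_n^2$ and $\tau_n^2$, respectively, and add them. This shows that $U_n$ is $1$-generalized demimetric. Since $\{\theta_n\}$ and $\{\tau_n\}$ are bounded, $\{U_n\}$ satisfies condition (I).

On the range of $x\mapsto(x,Ax)$, the norm $|(x,Ax)|=\|x\|$ is admissible. The corresponding mapping $M$ sends $(f,g)$ to $(x,Ax)$ with $x=J_E^{-1}(f+A^*g)$. The scheme of Theorem 3.2 for $\{U_n\}$ is therefore the one stated above. □

On $\ell^1$ the hybrid method works with an explicit norm.

**Theorem 4.2.** *Suppose that $A\colon\ell^1\to V$ maps the unit vectors to a weakly null sequence. Then* (R) *holds. If $A$ is also injective, then $|Ax|^2=\|Ax\|^2+\|x\|_1^2$ defines an admissible norm. In that case, under the remaining assumptions of Theorem 3.1, the points $A^{-1}v_n$ converge in the norm of $\ell^1$ to the solution of* (2) *which minimizes $\|Ax\|^2+\|x\|_1^2$.*

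**Proof.** The assumption says that $A^*(V^*)\subset c_0$, that is, $A$ is weak\*-to-weak continuous. So $A(B_{\ell^1})$ is weakly compact, and (R) holds.

Let $A$ be injective. Then (A1) is clear. The function $N(Ax)=\|x\|_1$, extended by $+\infty$, is weakly lower semicontinuous on $V$, and (A2) follows.

Suppose that $Ax_n\rightharpoonup Ax$ and $|Ax_n|\to|Ax|$. By the lower semicontinuity of both terms, $\|x_n\|_1\to\|x\|_1$. On each ball $A$ is a weak\*-to-weak homeomorphism, so $x_n\to x$ coordinatewise. These two facts imply $\|x_n-x\|_1\to0$, which is (A3). Now Theorem 3.1 applies. □

One additional measurement can change the answer. Theorem 4.2 covers the operator $x\mapsto(x_1/2,x_2/4,\dots)$ from $\ell^1$ into $\ell^2$. But for

$$Ax=\Big(\sum_jx_j,\ \frac{x_1}2,\ \frac{x_2}4,\dots\Big),$$

the images of the unit vectors tend to $(1,0,0,\dots)\notin A(\ell^1)$. Hence Theorem 3.4 applies to this operator.

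**Theorem 4.3.** *A separable Banach space $E$ admits an injective operator, into some $V$, with the equivalent properties of Theorem 1.2 if and only if $E$ is isomorphic to a dual space. In particular, the conclusions of Theorem 3.4 hold for every injective bounded linear operator from $L^1[0,1]$, $C[0,1]$ or $c_0$ into $V$.*

**Proof.** Let $A$ be injective and satisfy (R). By the proof of Lemma 2.3, $E$ is isomorphic to $(Z,\rho)$, whose unit ball is compact in the weak topology of $V$. A normed space whose unit ball is compact in a Hausdorff locally convex topology is a dual space [20].

Conversely, let $E=Y^*$. Then $Y$ is separable. If $\{y_j\}$ is dense in $B_Y$, the operator $Ax=(2^{-j}\langle y_j,x\rangle)_j$ into $\ell^2$ is injective and maps $B_E$ onto a compact set. So it satisfies (R).

Finally, separable dual spaces have the Radon–Nikodým property, and the three spaces listed do not [7]. □

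For example, no iterative method can always recover an integrable function from a convex constraint on its indefinite integral in $L^2[0,1]$, given by its metric projection. This remains so when exactly one function satisfies the constraint.

We conclude with null point problems and convex minimization. Here iterative methods are defined as before, with the indicated evaluations as answers.

**Theorem 4.4.** *Let $E$ be separable. In each of the following cases, an iterative method which converges strongly to a solution of every solvable problem exists if and only if* (R) *holds. The same is true for weak convergence.*

(a) *$V$ is uniformly convex and smooth. The problem is $0\in B(Ax)$, where $B\colon V\to2^{V^*}$ is maximal monotone, and the method evaluates the metric resolvent of $B$ with parameter $1$.*

(b) *$V$ is a Hilbert space. The problem is to minimize $f(Ax)$ over $x\in E$, where $f\colon V\to\mathbb R$ is convex with a $1$-Lipschitz gradient, and the method evaluates $f$ and $\nabla f$.*

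**Proof.** (a) The metric resolvent sends $v$ to the solution $u$ of $0\in J(u-v)+Bu$. Its fixed point set is $B^{-1}0$. It is $1$-generalized demimetric, and the corresponding constant sequence satisfies condition (I); see [24, Example 2.4(4) and the proof of Theorem 4.5]. If $B$ is the normal cone operator of $Q$, the resolvent is $P_Q$. Both directions now follow from Theorem 1.2.

(b) Let $P$ be the orthogonal projection onto $\overline{A(E)}$. The mapping $T=P(I-\nabla f)$ is nonexpansive, and its fixed points are the minimizers of $f$ on $\overline{A(E)}$. Thus $x$ minimizes $f\circ A$ exactly when $Ax\in F(T)$. In a Hilbert space, a nonexpansive mapping with a fixed point is $2$-generalized demimetric and demiclosed [24]. Hence (R) is sufficient, by Theorem 1.2.

For necessity, take $f=\frac12\operatorname{dist}(\cdot,Q)^2$ with $Q\in\mathcal K_1$. Both $f(v)$ and $\nabla f(v)=v-P_Qv$ are determined by $v$ and $P_Qv$, and the minimizers of $f\circ A$ are the points of $A^{-1}(Q)$. A weakly convergent method would therefore give property (c) of Theorem 1.2. □
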